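# Large-Scale Ranking and Selection of Normal Means with a Single Broadcast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel ranking-and-selection procedures appear to face a trade-off: early elimination saves observations, but requires frequent communication. We show that the trade-off asymptotically disappears when there are many alternatives and workers can be interrupted. We consider $k$ independent normal alternatives with unknown, unequal variances and $m$ workers that each simulate one observation per unit time. First, we give a procedure that selects an alternative within $\delta>0$ of the best with probability at least $1-\alpha$, using one broadcast and at most $4m$ messages. Its expected wall-clock time is within a factor arbitrarily close to one of the best possible with unlimited communication, up to explicit additive terms. These terms are negligible when $\alpha$ and the latency are small and the effective number of alternatives exceeds $m$ by logarithmic factors. Second, for $\delta=0$ and a unique best, $7m$ messages give a similar bound on an event of probability at least $1-\alpha$. Third, we prove that near-linear speedup on many workers over a range of gaps requires communication that grows with the range, either if tasks cannot be interrupted or if $k$ is smaller than $m$ by logarithmic factors.

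*Key words:* ranking and selection, parallel computing, communication cost, PAC guarantee

## 1. Introduction

A ranking-and-selection (R&S) procedure simulates $k$ alternatives in order to find one whose mean is largest, or within a tolerance $\delta$ of the largest. Fully sequential procedures, beginning with Paulson (1964), spend few observations on alternatives that lie far below the best. In a parallel computing environment, however, only one of the $m$ workers may hold the best alternative. The others need to hear from it to learn how poor their own alternatives are.

Existing procedures compromise between sampling and communication. Luo et al. (2015) exchange messages for every observation, and Ni et al. (2017) batch observations. Zhong et al. (2022), whose work is our starting point, batch alternatives instead. They also observe that Paulson's all-pairwise comparisons reduce to comparisons with a single number. Their procedure recomputes and redistributes that number in every round. At the other extreme, the knockout tournaments of Zhong and Hong (2022) need almost no communication and use $O(k)$ observations, but a worker cannot exploit an outstanding alternative held elsewhere.

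The bandit literature has studied the same tension. Hillel et al. (2013) obtain a speedup of about $\sqrt m$ with one exchange, and near-linear speedup with $O(\log(1/\delta))$ exchanges. Tao et al. (2019) show that, with many workers, near-linear speedup requires a number of synchronized rounds that is almost logarithmic in the inverse gap. The event-triggered method of Wang et al. (2024) uses a number of messages logarithmic in the sample size. When the time budget is given in advance, Karpov and Zhang (2023) partition the alternatives at random and obtain speedup $\Omega(m/\log^2k)$ with $O(m\log^2k)$ words. Jin et al. (2024) need only three batches in expectation, in the limit $\alpha\to0$ for a fixed configuration. We know of no earlier fixed-confidence procedure that combines gap-adaptive linear speedup with $O(m)$ messages on every run.

In this paper, we show that the single number needs to be sent only once. Assign the alternatives at random, and wait until *any* worker solves its own subproblem. That worker need not hold the best alternative. However, it finishes no later than the worker that does, and the threshold it has found disposed of a random sample of the alternatives in that time. The same threshold therefore disposes of every other sample in about the same time.

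Theorem 1 makes this precise, with the optimal leading constant and no factor $\log k$ in the leading term. Theorem 2 treats $\delta=0$ by passing local winners between workers; its time bound holds on an event of probability at least $1-\alpha$. Theorems 3 and 4 show that interruptible workers and a large number of alternatives are both needed. All results assume independent normal outputs and unit simulation times, and the optimality statements require the conditions of Corollary 1.

Several ingredients are known. Jamieson et al. (2014) and Simchowitz et al. (2017) avoid a union bound over upper confidence limits. Recommending an alternative drawn from the sampling history comes from Bubeck et al. (2011), and separating search from verification from Karnin (2016). Filtering a set by the solution for a random subset is familiar from Clarkson (1995). Our lower bounds use a geometric sequence of gaps, as do Tao et al. (2019).

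Section 2 formulates the problem, and Section 3 describes the work done inside a worker. Sections 4 and 5 present the two procedures. Section 6 proves the communication lower bounds, and Section 7 concludes.

## 2. The Problem and a Benchmark

### 2.1. Problem Formulation

Alternative $i\in\{1,\dots,k\}$, where $k\ge2$, produces observations from $N(\mu_i,\sigma_i^2)$, with $\mu_i$ and $\sigma_i>0$ unknown. All observations are independent. For the analysis, we order the means as $\mu_1\le\dots\le\mu_k$. Fix $\delta\ge0$ and $0<\alpha\le1/20$. When $\delta=0$, we consider only configurations with $\mu_{k-1}<\mu_k$.

There is one master and there are $m$ workers. In each unit time slot, a worker may simulate one observation. A message between the master and a worker takes an integer time $t_c\ge0$, and other computation is free. The master selects alternative $I$ at wall-clock time $T$. A procedure is *probably approximately correct* (PAC) if, in every configuration,
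$$\mathbb P(T<\infty,\ \mu_I\ge\mu_k-\delta)\ge1-\alpha .$$

Define
$$h(\sigma,g)=\frac{2}{\log(1+g^2/\sigma^2)},\qquad \psi(h)=(1+h)\bigl[1+\log(1+\log(1+h))\bigr].$$
For small gaps, $h(\sigma,g)\approx2\sigma^2/g^2$. Let $g_i=\mu_k-\mu_i+\delta$ for $i<k$, let $g_k=g_{k-1}$, and put $h_i=h(\sigma_i,g_i)$. We write
$$H=\sum_{i<k}h_i,\quad \Psi=\sum_{i\le k}\psi(h_i),\quad h_*=\max_i h_i,\quad \ell=\log\frac1\alpha,\quad \Lambda=\log\frac{km}{\alpha}.$$
For $\delta>0$, let $h_\delta=\max_i h(\sigma_i,\delta)\ge h_*$.

Our procedures have a tuning parameter $\varepsilon$, where $1/\varepsilon$ is an integer at least 20. The symbols $c$ and $C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change from line to line.

For $K\ge1$, elementary estimates give
$$h(\sigma,g/K)\le K^2h(\sigma,g),\qquad \psi(Kh)\le K^2\psi(h).\tag{1}$$
Also, for every $a>0$ there is a $C_a$ such that
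$$h\log(1+\log n)\le C_a\psi(h)+an\qquad(h>0,\ n\ge1).\tag{2}$$
This follows from $1+\log n\le(1+\log(1+h))(1+n/(1+h))$ and $\log(1+y)\le ay+C_a$.

### 2.2. A Lower Bound on the Wall-Clock Time

The following benchmark places no restriction on communication. It uses the change-of-measure arguments of Lai and Robbins (1985) and Kaufmann et al. (2016).

**Proposition 1.** *Every PAC procedure satisfies*

(a) $m\,\mathbb E[T]\ge(H-h_*)\ell-H\log2$;

(b) $m\,\mathbb E[T\mathbf 1_G]\ge\bigl[(1-C\ell^{-1/3})H-h_*\bigr]\ell$ *for every event $G\subseteq\{T<\infty\}$ with $\mathbb P(G)\ge1-\alpha$.*

*Proof.* Let $N_i$ be the sample size of alternative $i$, and let $p_i$ be the probability of selecting it. Then $\sum_iN_i\le mT$ and $\sum_ip_ih_i\le h_*$. Fix $i<k$ and $g>g_i$, and write $h=h(\sigma_i,g)$. Replace alternative $i$ by $N(\mu_i+g,\sigma_i^2+g^2)$. In the new configuration, $\{T<\infty,I\ne i\}$ has probability at most $\alpha$.

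Put $r=g^2/\sigma_i^2$. Under the original configuration, the log-likelihood ratio of one observation has mean $1/h$ and variance $(r+r^2/2)/(1+r)^2\le2/h$.

For (a), we may assume $\mathbb E[T]<\infty$. Wald's identity and the data-processing inequality give $\mathbb E[N_i]/h\ge(1-p_i)\ell-\log2$. Let $g\downarrow g_i$ and sum over $i<k$.

For (b), put $\eta=\ell^{-1/3}$. By Kolmogorov's inequality, the log-likelihood ratio exceeds $(1-\eta/2)\ell$ within $(1-\eta)h\ell$ observations with probability at most $8/(\eta^2\ell)$. A change of measure then gives
$$\mathbb P\bigl(T<\infty,\ I\ne i,\ N_i\le(1-\eta)h\ell\bigr)\le\frac{8}{\eta^2\ell}+\alpha^{\eta/2}\le C\eta .$$
Hence $\mathbb E[N_i\mathbf 1_G]\ge(1-\eta)h\ell\,(1-p_i-\alpha-C\eta)$. Again let $g\downarrow g_i$ and sum. □

## 3. Screening Without Communication

### 3.1. Confidence Bounds

A *stream* is a fresh sequence of observations from one alternative, say $N(\mu,\sigma^2)$. In the analysis, we regard each stream as infinite, whether or not it is simulated that far. Let $\bar X(n)$ and $V(n)$ be the sample mean and variance, with divisor $n$, of its first $n$ observations.

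For $j\ge1$ and a level $\beta\in(0,1)$, set
$$n_j=\lceil(1+\varepsilon)^j\rceil+j,\qquad R_j^2=V(n_j)\Bigl[\bigl(j(j+1)/\beta\bigr)^{2/(n_j-1)}-1\Bigr].$$
The upper and lower bounds at level $\beta$ are
$$U(n)=\min_{j:\,n_j\le n}\{\bar X(n_j)+R_j\},\qquad L(n)=\max_{j:\,n_j\le n}\{\bar X(n_j)-R_j\}.$$
They equal $+\infty$ and $-\infty$ for $n<n_1$, and they are monotone in $n$. We call $U$ *valid* if $U(n)\ge\mu$ for all $n$, and $L$ valid if $L(n)\le\mu$ for all $n$.

**Lemma 1.** *Each bound is valid with probability at least $1-\beta$. Let $g>0$ and $h=h(\sigma,g)$. Let $N$ be the first $n$ with $U(n)<\mu+g$, or the first $n$ with $L(n)>\mu-g$. Then, for $x\ge0$,*
$$\mathbb P\Bigl(N>(1+C\varepsilon)h\log\tfrac1\beta+C_\varepsilon\psi(h)+C_\varepsilon(1+h)x\Bigr)\le e^{-x}.$$

*Proof.* By symmetry, it suffices to consider $U$. If $Z$ is standard normal and $Q\sim\chi^2_{n-1}$ is independent of it, then for $y\ge0$,
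$$\mathbb P(Z>y\sqrt Q)\le\mathbb E[e^{-y^2Q/2}]=(1+y^2)^{-(n-1)/2}.$$
Thus the bound at $n_j$ fails with probability at most $\beta/(j(j+1))$. These probabilities sum to $\beta$.

Now let $n=n_j$. By Chernoff bounds, $\bar X(n)\le\mu+\varepsilon g$ and $V(n)\le(1+\varepsilon)\sigma^2$, except with probability at most
$$2\exp\{-n\varepsilon^2/(8(1+h))\}.$$
Put $\rho=(1-\varepsilon)^2/(1+\varepsilon)$. Since $\log(1+\rho y)\ge\rho\log(1+y)$, the two inequalities imply $U(n)<\mu+g$ whenever
$$n-1>\rho^{-1}h\log\bigl(j(j+1)/\beta\bigr).$$
Because $j\le\log n/\log(1+\varepsilon)$, inequality (2) gives $h\log(j(j+1))\le C_\varepsilon\psi(h)+\varepsilon n$. The condition therefore holds at every grid point beyond $(1+C\varepsilon)h\log(1/\beta)+C_\varepsilon\psi(h)$. Take the first grid point that exceeds this value by at least $8(1+h)(x+\log2)/\varepsilon^2$, and use $n_{j+1}\le(1+\varepsilon)n_j+2$. □

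Integrating the tail gives
$$\mathbb E[N]\le(1+C\varepsilon)h\log(1/\beta)+C_\varepsilon\psi(h).\tag{3}$$
For at most $n$ such variables, each with $h\le\bar h$ and level at least $\beta$, a union bound gives
$$\mathbb E[\max N]\le C_\varepsilon\psi(\bar h)\log(en/\beta).\tag{4}$$

### 3.2. The Activities Inside a Worker

The master assigns each alternative independently to a uniformly chosen worker. Let $\mathcal I_w$ be the set owned by worker $w$. Each worker divides its local time into blocks of $1/\varepsilon$ slots. The first slot of each block is for *scouting*. The second is reserved for Section 5. The remaining slots are for *screening*.

**Screening.** Each $i\in\mathcal I_w$ has a screening stream, with upper bound $U_i$ at level $\alpha/2$. In a screening slot at local time $s$, an alternative is eligible if this stream has fewer than $\varepsilon s$ observations. The worker samples an eligible alternative with the largest $U_i$, and idles if there is none.

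**Scouting.** Scouting proceeds in epochs $r=1,2,\dots$. In epoch $r$, the worker does the following.

1. It opens new streams for its alternatives, with upper bounds at level $1/16$. In each of $2^r$ scouting slots, it samples the stream with the largest upper bound.
2. It picks one of these slots uniformly at random and nominates the alternative sampled there.
3. It spends the next $2^r$ scouting slots on another new stream for the nominee, with a lower bound at level $\alpha/(4mr(r+1))$.

With probability at least $1-\alpha/4$, all scouting lower bounds on all workers are valid.

**Lemma 2.** *Fix a worker $w$, a local time $s$, and a real number $v$. Let $\mathcal J$ be $\mathcal I_w$ with at most one alternative removed. Let $b\ge1$, and let $b_i\le b$ be positive integers for $i\in\mathcal J$. Suppose that $U_i(n)\ge v$ implies $n<b_i$ whenever $i\in\mathcal J$ and $n$ is at most the screening sample size of $i$ at time $s$. If*
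$$s\ge(1+5\varepsilon)\sum_{i\in\mathcal J}b_i+b/\varepsilon^2,$$
*then $U_i<v$ at time $s$ for all $i\in\mathcal J$.*

*Proof.* Suppose some $i\in\mathcal J$ still has $U_i\ge v$. It has fewer than $b\le\varepsilon^2s$ observations, so it was eligible throughout $(\varepsilon s,s]$. Every screening slot in that interval therefore went to an alternative whose bound was at least $v$.

There are at least $(1-3\varepsilon)s-2$ such slots. At most $b_j$ went to each $j\in\mathcal J$, and at most $\varepsilon s+1$ went to the removed alternative. Hence $(1-4\varepsilon)s\le\sum_jb_j+3$, which contradicts the assumption on $s$. □

**Lemma 3.** *Let the owner of alternative $k$ run indefinitely. Let $\tau$ be the first local time at which it has a scouting lower bound above $\mu_k-\varepsilon g_k$ for a nominee whose mean is at least $\mu_k-\varepsilon g_k/2$. Then*
$$\mathbb E[\tau]\le C_\varepsilon\bigl[\Psi/m+\psi(h_*)\Lambda\bigr].$$

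*Proof.* Condition on the owner's set $\mathcal I$, and put $\eta=\varepsilon g_k/2$. Call $i$ *far* if $\mu_k-\mu_i>\eta$, and *near* otherwise. Since $\delta\le g_k$, a far alternative has $g_i\le(1+2/\varepsilon)(\mu_k-\mu_i)$, and a near one has $g_i\le4\eta/\varepsilon$.

Consider epoch $r$. The upper bound of $k$ is valid with probability at least $15/16$. When it is valid, a far alternative $i$ is sampled only until its bound falls below $\mu_k$. By (1) and (3), that hitting time has mean at most $C_\varepsilon\psi(h_i)$. The nominee is therefore far with probability at most
$$\frac1{16}+C_\varepsilon2^{-r}\sum_{i\in\mathcal I}\psi(h_i).$$

For a near nominee $i$, the lower bound passes $\mu_i-\eta\ge\mu_k-\varepsilon g_k$ after at most
$$C_\varepsilon\bigl[\psi(h_*)\Lambda+h_*\log(r+1)\bigr]$$
observations in expectation. Apply Markov's inequality, and use (2) with $n=2^r$ and a sufficiently small $a$. It follows that each epoch with
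$$2^r\ge B:=C_\varepsilon\Bigl[\sum_{i\in\mathcal I}\psi(h_i)+\psi(h_*)\Lambda\Bigr]$$
succeeds with probability at least $3/4$, independently of the other epochs.

Epoch $r$ ends by time $2^{r+2}/\varepsilon$. Summing a geometric series gives $\mathbb E[\tau\mid\mathcal I]\le16B/\varepsilon$. Finally, each $i<k$ belongs to $\mathcal I$ with probability $1/m$. □

### 3.3. Random Batching of Alternatives

The threshold to be broadcast will depend on the assignment. We therefore need the workloads to be balanced for all thresholds simultaneously.

**Lemma 4.** *Let $y_1,\dots,y_k$ be fixed nonincreasing functions from $\mathbb R$ to $\{0,1,\dots,b\}$, where $b\ge1$. Put $Y(u)=\sum_iy_i(u)$ and $Y_w(u)=\sum_{i\in\mathcal I_w}y_i(u)$. There is a random variable $D\ge0$ with $\mathbb E[D]\le C_\varepsilon b\log(2m)$ such that*
$$|Y_w(u)-Y(u)/m|\le\varepsilon Y(u)/m+D\quad\text{for all }w\text{ and }u.$$

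*Proof.* The vectors $(y_i(u))_i$ form a finite chain. Extend it to a chain that starts at zero and raises one coordinate by one at each step. Let $Y_w^p$ be the load of worker $w$ at the vector whose total is $pb$.

The variable $Y_w^p/b$ is a sum of independent variables in $[0,1]$, and its mean is $p/m$. Bernstein's inequality gives
$$\mathbb P\bigl(|Y_w^p/b-p/m|>\varepsilon p/m+x\bigr)\le2\exp\Bigl(-\frac{\varepsilon^2p}{3m}-\frac{\varepsilon x}{3}\Bigr).$$
The sum over $w$ and $p\ge1$ is at most $6m^2\varepsilon^{-2}e^{-\varepsilon x/3}$. Every vector in the chain exceeds one of these vectors, or the zero vector, by a total of less than $b$. Hence the smallest admissible $D$ satisfies
$$\mathbb P\bigl(D>b(1+x)\bigr)\le6m^2\varepsilon^{-2}e^{-\varepsilon x/3}.$$
Integrating the minimum of this bound and one proves the lemma. □

## 4. Reducing the Communications to One Broadcast

### 4.1. The Procedure

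As in Zhong et al. (2022), **(M)** marks the master's jobs and **(W)** the workers' jobs.

**The Broadcast Procedure (BP)**

**Step 1. (Input):** Choose $\alpha$, $\delta>0$, $\varepsilon$, and $m$.

**Step 2. (Initialization):**

**(M)** Assign the alternatives at random and start the workers.

**(W)** Screen and scout as in Section 3.2 until halting. From each screening stream, also compute a lower bound $L_i$ at level $\alpha/(4k)$. Let $U^w$ be the largest current screening upper bound on worker $w$. Let $L^w$ be the largest lower bound it has obtained by screening or scouting, and let $c_w$ be the corresponding alternative. Empty maxima equal $-\infty$.

**Step 3. (Broadcast):**

**(W)** When $U^w<L^w+\delta$ first holds, send $L^w$ to the master, unless the broadcast has already arrived.

**(M)** Broadcast the first value received, denoted by $\theta$.

**Step 4. (Stopping Rule):**

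**(W)** Once $\theta$ has arrived and $U^w<\max(\theta,L^w)+\delta$, report $(c_w,L^w)$ and halt.

**(M)** After all $m$ reports arrive, select the reported alternative with the largest lower bound.

Apart from the initial assignments, no message contains more than two numbers. The master makes $O(m)$ comparisons in the whole run.

### 4.2. Statistical Validity and Wall-Clock Time

**Theorem 1.** *Let $\delta>0$. BP is PAC and sends at most $4m$ messages, counting the broadcast as $m$ messages. In every configuration,*
$$\mathbb E[T]\le(1+C\varepsilon)\frac{H\ell}{m}+C_\varepsilon\Bigl[\frac{\Psi}{m}+\psi(h_\delta)\Lambda\log(2m)\Bigr]+4t_c .$$

*Proof.* Each worker receives two messages and sends at most two.

With probability at least $1-\alpha/2-\alpha/4-\alpha/4$, the screening upper bound of $k$ and all lower bounds are valid. Let $L$ be the largest reported lower bound. Lower bounds only increase, so $\theta\le L$. If $w_*$ owns alternative $k$, then at its report,
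$$\mu_k\le U^{w_*}<\max(\theta,L^{w_*})+\delta\le L+\delta\le\mu_I+\delta .$$
The PAC guarantee follows once we prove the time bound, which implies $T<\infty$ almost surely.

Messages affect only when a worker halts, so we may imagine that all workers run forever. Define
$$N_i(u)=\min\{n:U_i(n)<u\},\qquad K_i=\min\{n:U_i(n)<L_i(n)+\delta\},$$
and put $y_i(u)=\min(N_i(u),K_i)$ and $b=\max_iK_i$. Applying (1) and (4) to both bounds with $g=\delta/2$ gives
$$\mathbb E[b]\le C_\varepsilon\psi(h_\delta)\Lambda .$$
The screening streams are independent of the assignment. Conditioning on them, we apply Lemma 4 to the $y_i$ and obtain
$$\mathbb E[D]\le C_\varepsilon\psi(h_\delta)\Lambda\log(2m).$$

If $i\in\mathcal I_w$ has reached a sample size $n\ge y_i(u)$ by time $s$, then $U_i(n)<\max(u,L^w(s)+\delta)$. Lemma 2 therefore shows that, on every sample path and for all $u$ and $w$,
$$s\ge(1+5\varepsilon)Y_w(u)+b/\varepsilon^2\quad\Longrightarrow\quad U^w(s)<\max\bigl(u,L^w(s)+\delta\bigr).\tag{5}$$

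*The first worker finishes early.* Let $s_1$ be the local time of the first message in Step 3. Put $u_*=\mu_k+\delta-\varepsilon g_k$. From the time $\tau$ of Lemma 3 onward, $L^{w_*}+\delta>u_*$. By (5),
$$s_1\le\tau+(1+5\varepsilon)Y_{w_*}(u_*)+b/\varepsilon^2+1.\tag{6}$$
For $i<k$, we have $u_*-\mu_i\ge(1-\varepsilon)g_i$. Thus (1) and (3) give
$$\sum_{i<k}\mathbb E[N_i(u_*)]\le(1+C\varepsilon)H\ell+C_\varepsilon\Psi.\tag{7}$$
Moreover, $\mathbb E[Y_{w_*}(u_*)]\le\mathbb E[b]+m^{-1}\sum_{i<k}\mathbb E[N_i(u_*)]$.

*The other workers finish soon afterward.* Let $w_1$ be the worker that supplied $\theta$. At time $s_1$, all its screening upper bounds were below $\theta+\delta$. It had taken at most $s_1$ observations, so
$$Y_{w_1}(\theta+\delta)\le s_1 .$$
Lemma 4 holds at the random point $u=\theta+\delta$. Hence every worker $w$ satisfies
$$Y_w(\theta+\delta)\le\frac{1+\varepsilon}{1-\varepsilon}(s_1+D)+D\le(1+3\varepsilon)s_1+3D .$$
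By (5), the inequality in Step 4 holds on all workers from local time $(1+C\varepsilon)s_1+CD+b/\varepsilon^2$ onward. Allowing for four transmissions,
$$T\le(1+C\varepsilon)s_1+CD+b/\varepsilon^2+1+4t_c .$$
Take expectations and use (6), (7), and Lemma 3. □

**Corollary 1.** *Fix $\varepsilon$, and consider any sequence of problems with $\delta>0$ along which*
$$\Psi=o(H\ell)\qquad\text{and}\qquad m\bigl[\psi(h_\delta)\Lambda\log(2m)+t_c\bigr]=o(H\ell).$$
*The expected wall-clock time of BP is at most $1+C\varepsilon+o(1)$ times that of any PAC procedure on $m$ workers.*

*Proof.* The first condition implies $\ell\to\infty$, and the second implies $h_*=o(H)$. Compare Theorem 1 with Proposition 1(a). □

The ratio $H/h_\delta$ is an effective number of alternatives. Apart from latency, the second condition asks that it exceed $m$ by logarithmic factors. If in addition $g_i\le\sigma_i$ for all $i$, the first condition holds when $\ell$ dominates $1+\log\log h_*$.

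For fixed $\alpha$, $\delta$, $\varepsilon$, and $t_c$ and bounded variances, Theorem 1 also gives an expected total sample size of $O(k)$ whenever $m\log^2k=O(k)$.

## 5. Removing the Tolerance

The term $h_\delta$ in Theorem 1 pays for workers whose own best alternatives are tied above the broadcast threshold. When $\delta=0$, such a worker may never finish. We resolve this by sending it a better *alternative*, which it can simulate itself. Each worker that finishes has its winner forwarded twice, so the true best spreads exponentially while the number of messages stays linear.

### 5.1. The Procedure

**The Relay Procedure (RP)**

**Step 1. (Input):** Choose $\alpha$, $\varepsilon$, and $m$.

**Step 2. (Initialization):** **(M)** Assign the alternatives at random and start the workers. Mark every worker *open* and *unserved*. This begins the first *pass*.

**Step 3. (Screening):** **(W)** Screen and scout as in Section 3.2. An alternative forwarded by the master is a *guest*. For each new guest, open a stream with upper and lower bounds at level $\alpha/(16m)$. Give each reserved slot to a guest with the fewest observations.

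A worker *holds* its own alternatives and its guests. A held alternative is a *local winner* if it is the only one held, or if one of its lower bounds exceeds the screening or guest upper bound of every other held alternative. When there is a local winner, report it together with the number of guest messages received. Report at most once for each value of this number.

**Step 4. (Relay and Stopping Rule):** **(M)** Accept a report only if its count equals the number of guest messages sent to that worker. Upon accepting a report with winner $i$, close and halt the worker.

a. If no worker remains open, select $i$.

b. Otherwise, do the following twice. If all open workers are served, begin a new pass by marking them unserved. Then send $i$ to an open unserved worker, and mark that worker served.

An alternative is forwarded only after its owner has closed. It is therefore never a guest of its owner.

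### 5.2. Statistical Validity and Wall-Clock Time

**Theorem 2.** *Let $\delta=0$ and $\mu_{k-1}<\mu_k$. RP sends at most $7m$ messages. There is an event $G$ with $\mathbb P(G)\ge1-\alpha$ on which RP stops and selects alternative $k$, and*
$$\mathbb E[T\mathbf 1_G]\le(1+C\varepsilon)\frac{H\ell}{m}+C_\varepsilon\Bigl[\frac{\Psi}{m}+\bigl(\psi(h_*)\Lambda+t_c\bigr)\log^2(2m)\Bigr].$$

*Proof.* There are $m$ starting messages, at most $2m$ guest messages, at most $3m$ reports, and at most $m$ halting messages.

Let $G$ be the event that the screening upper bound of $k$, all scouting lower bounds, and all guest bounds are valid. Its complement has probability at most $\alpha/2+\alpha/4+4m\cdot\alpha/(16m)=\alpha$.

On $G$, a worker holding $k$ can have no other local winner. A worker cannot close while a guest is in transit to it. Thus, until the selection, some open worker owns $k$ or has been sent $k$. If RP stops on $G$, it selects $k$.

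*The number of passes.* Suppose a completed pass begins with $n$ open workers, of which $a$ close before the next pass begins. The remaining $n-a$ were all served, and the pass contained at most $2a+2$ guest messages. Thus $a\ge(n-2)/3$, which is at least $n/4$ when $n\ge8$. Once fewer than eight workers are open, at most 16 guest messages remain, and every new pass contains one.

The number of passes is therefore at most $\bar p=\lceil C\log(2m)\rceil$. In particular, each worker has at most $\bar p$ guests.

*The owned alternatives.* Put $u_*=\mu_k-\varepsilon g_k$, and define $N_i(u_*)$ as in Theorem 1. Apply Lemma 4, conditionally on the screening streams, to the constant functions $y_i=N_i(u_*)$ for $i<k$ and $y_k=0$, with $b=\max_iy_i$. Apply Lemma 2 with $v=u_*$ and alternative $k$ removed. Together with Lemma 3, (4), and (7), these give a time $s_0$ with
$$\mathbb E[s_0]\le(1+C\varepsilon)\frac{H\ell}{m}+C_\varepsilon\Bigl[\frac{\Psi}{m}+\psi(h_*)\Lambda\log(2m)\Bigr]+t_c .$$
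From $s_0$ onward, every $i<k$ owned by an open worker has $U_i<u_*$. The owner of $k$, if open, has a lower bound above $u_*$ for $k$, because the nominee in Lemma 3 must be $k$ when $\delta=0$.

*The guests.* For each guest stream, count the observations needed for its upper bound to fall below $u_*$ if the guest is not $k$, or for its lower bound to rise above $u_*$ if it is. Let $\bar N$ be the largest count, or one if there are no guests. Each stream is fresh when opened, so (1) and (4) give
$$\mathbb E[\bar N]\le C_\varepsilon\psi(h_*)\Lambda .$$

*The length of a pass.* Work on $G$. Fix a pass, and let $t_0$ be the later of $s_0$ and the start of that pass. The next statements apply for as long as the pass continues.

By time $t_1=t_0+t_c+\bar p\bar N/\varepsilon$, every guest from an earlier pass at an open worker has at least $\bar N$ observations. After $t_1$, each open worker therefore has at most one guest with fewer than $\bar N$ observations.

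Put $d=\bar N/\varepsilon+2t_c$. Consider a worker that, at a time $t\ge t_1$, is open and owns $k$ or has been sent $k$. If no further guest is sent to it by $t+d$, then $k$ becomes its local winner and its report is accepted by $t+d$. At most one further guest can be sent to it in this pass. It therefore closes by $t+2d$, with winner $k$.

There is such a worker at time $t_1$. Its closing sends $k$ to two workers, their closings send $k$ to four, and so on. All recipients within a pass are distinct. If the pass outlasts $t_1+2dj$, then $2^j\le m$. Hence the pass ends, or RP stops, by $t_1+2d(\log_2m+1)$.

Summing over passes, on $G$ we have
$$T\le s_0+C\log^2(2m)\,(\bar N/\varepsilon+t_c).$$
The right side is finite almost surely, and its expectation gives the result. □

By Proposition 1(b), the leading term is again optimal up to the factor $1+C\varepsilon+o(1)$ whenever the other terms are $o(H\ell/m)$. We make no claim about the running time outside $G$.

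## 6. When More Communication Is Unavoidable

In this section $t_c=0$, which loses no generality because delays can be imitated. Under $\mathbb P_0$, all alternatives are $N(0,1)$. Under $\mathbb P_{\Delta,i}$, the mean of alternative $i$ is changed to $\Delta$.

For $A\ge1$, call a procedure *$A$-efficient on $[\Delta_-,\Delta_+]$* if
$$\mathbb P_{\Delta,i}\Bigl(I=i,\ T\le\frac{Ak}{m\Delta^2}\Bigr)\ge0.9\quad\text{for all }i\text{ and all }\Delta\in[\Delta_-,\Delta_+].$$
Thus $A$ measures the loss relative to linear speedup.

Take $\alpha=\varepsilon=1/20$ and $k\ge m\log^3(2m)$. Theorem 2 and Markov's inequality show that, for every $\Delta_-\in(0,1)$, RP is $A$-efficient on $[\Delta_-,1]$ with
$$A=C\bigl[1+\log\log(e/\Delta_-)\bigr].\tag{8}$$

We state the lower bounds under $\mathbb P_0$. Their proofs count communication only up to a fixed time. By Fatou's lemma, they also hold, with smaller constants, under $\mathbb P_{\Delta,i}$ for all sufficiently small $\Delta>0$.

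### 6.1. Tasks That Cannot Be Interrupted

Call a procedure *task-based* if workers simulate only within tasks issued by the master, a worker reads no messages during a task, and all tasks end by time $T$. A task may be any adaptive program and may depend on all data collected before it is issued. This class includes the procedure of Zhong et al. (2022) and all procedures with synchronized rounds.

**Lemma 5.** *Under $\mathbb P_0$, take at most $n$ observations adaptively. Let $Z_i$ be their likelihood ratio for $\mathbb P_{\Delta,i}$ against $\mathbb P_0$. For $x>0$, with probability at least $1-e^{-x}$, at most $C(\Delta^2n+x)$ indices have $Z_i<0.9$.*

*Proof.* Let $S_i$ and $\nu_i$ be the sum and number of observations from alternative $i$, so that $Z_i=\exp(\Delta S_i-\Delta^2\nu_i/2)$. The product $\prod_i\cosh(\Delta S_i)e^{-\Delta^2\nu_i/2}$ is the likelihood ratio for independent random means $\pm\Delta$, and so has mean one. With probability at least $1-e^{-x}$,
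$$\sum_i\log\cosh(\Delta S_i)\le\Delta^2n/2+x .$$
The inequality $Z_i<0.9$ requires $|\Delta S_i|>0.05$ or $\Delta^2\nu_i>0.1$. Counting the indices of each kind proves the lemma. □

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that $m\ge CA$, $k\ge C\log(2m)$, and a task-based procedure is $A$-efficient on $[\Delta_-,\Delta_+]$. Put*
$$J=\Bigl\lfloor\frac{\log(\Delta_+/\Delta_-)}{\log(CA)}\Bigr\rfloor .$$
*Under $\mathbb P_0$, the expected number of tasks is at least $cmJ/A$. The expected number of distinct times at which tasks are issued is at least $cJ$.*

*Proof.* Let $\gamma<1$ be a small absolute constant. For $\Delta$ in the given range, set
$$s=\frac{\gamma k}{m\Delta^2},\qquad t=\frac{Ak}{m\Delta^2}.\tag{9}$$
Let $F_1$ be the event that fewer than $ms$ observations are completed by time $t$. Let $F_2$ be the event that a task issued by time $s$ ends after time $t$ or never ends. We show that each has $\mathbb P_0$-probability at most $0.15$.

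For $F_1$, stop the run at time $t$ or just before the number of observations reaches $ms$, whichever is earlier. By Lemma 5, with probability at least $0.99$, at most $k/20$ indices have $Z_i<0.9$. If $F_1$ also occurs, at least $0.9k$ indices have $Z_i\ge0.9$ and have not been selected by time $t$. Changing measure and averaging over $i$ gives
$$0.1\ge0.9^2\,\bigl(\mathbb P_0(F_1)-0.01\bigr).$$

For $F_2$, let $\mathcal H$ consist of the history through time $s$ and all internal randomness of the procedure. Let $Z_{0,i}$ be its likelihood ratio. For a worker $w$ with a task in progress at time $s$, let $B_w$ be the event that the task outlasts $t$. Let $Z_{w,i}$ be the likelihood ratio of that task's observations in $(s,t]$.

Given $\mathcal H$, these tasks evolve independently. Writing $p_{w,i}=\mathbb P_0(B_w,\,Z_{w,i}\ge0.9\mid\mathcal H)$, we have
$$\mathbb P_{\Delta,i}(F_2\mid\mathcal H)\ge1-\prod_w(1-0.9p_{w,i})\ge0.9\Bigl[1-\prod_w(1-p_{w,i})\Bigr].$$
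Since $F_2$ implies $T>t$,
$$0.1\ge0.9^2\,\mathbb P_0\bigl(Z_{0,i}\ge0.9,\text{ and for some }w,\ B_w\text{ occurs and }Z_{w,i}\ge0.9\bigr).$$
Apply Lemma 5 with $x=\log(100(m+1))$ to the history and to each task. With probability at least $0.99$, each of these samples has at most $k/20$ indices with ratio below $0.9$. Here we use that $\gamma$, $A/m$, and $x/k$ are small. Averaging over $i$ gives
$$0.1\ge0.9^3\,\bigl(\mathbb P_0(F_2)-0.01\bigr).$$
Both probabilities are therefore at most $0.15$.

Now take $\Delta_j=\Delta_+(\gamma/(2A))^{j/2}$ for $0\le j\le J$. These gaps lie in the given range, and the corresponding times satisfy $s_j=2t_{j-1}$. For each $j\ge1$, with probability at least $0.7$, neither $F_2$ at scale $j-1$ nor $F_1$ at scale $j$ occurs.

In that case, at least $ms_j/2$ observations are completed in $(t_{j-1},t_j]$. All belong to tasks issued in $(s_{j-1},t_j]$, and each task supplies at most $t_j$ of them. There are thus at least $\gamma m/(2A)$ such tasks. The intervals $(s_{j-1},t_j]$ with $j$ odd are disjoint, and summing over them proves both claims. □

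### 6.2. Fewer Alternatives Than Workers

We now allow interruptions. Messages may be finite strings of any length, and both timing and silence may convey information. The proof uses the standard product structure of communication transcripts (see, e.g., Braverman et al. 2016), together with a bound on what silent workers reveal.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Suppose that $m\ge CAk\log(2m)$ and a procedure is $A$-efficient on $[\Delta_-,\Delta_+]$. With $J$ as in Theorem 3, the expected number of messages under $\mathbb P_0$ is at least*
$$\frac{c\,mJ}{A\log(2m)} .$$

*Proof.* Fix $\Delta$, and define $s$ and $t$ by (9) with $\gamma=0.2$. Let $\mathcal H$ be as in Theorem 3. Let $\Pi$ list the messages sent by workers in $(s,t]$, with their times. The master's actions through time $t$ are determined by $(\mathcal H,\Pi)$. We bound from below the expected number of workers that speak in $(s,t]$.

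*Truncation.* Represent the observations of alternative $i$ on worker $w$ after time $s$ as unit increments of a Brownian motion $W_{w,i}$. For a large absolute constant $K$, let
$$\zeta_{w,i}=\inf\bigl\{x:|W_{w,i}(x)|^2\ge K(x+t/k)\log(2m)\bigr\}.$$
Let $\mathbb Q_i$ agree with $\mathbb P_{\Delta,i}$, except that the drift of each $W_{w,i}$ is switched off at $\zeta_{w,i}$.

We have $\Delta^2t=Ak/m\le1$, so the drift contributes at most $\sqrt x$ at any time $x\le t$. Cover $[0,t]$ by $[0,t/k]$ and at most $1+\log_2k$ dyadic intervals. The Brownian maximal inequality and a union bound over workers show that $\mathbb Q_i$ is within $0.01$ of $\mathbb P_{\Delta,i}$ in total variation through time $t$.

The likelihood ratio of $\mathbb Q_i$ against $\mathbb P_0$ for $W_{w,i}$ up to time $n\le t$ is
$$M_{w,i}(n)=\exp\bigl\{\Delta W_{w,i}(n\wedge\zeta_{w,i})-\Delta^2(n\wedge\zeta_{w,i})/2\bigr\}.$$
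By the truncation and the assumption on $m$,
$$|\log M_{w,i}(n)|\le C\Delta\sqrt{(n+t/k)\log(2m)}\le1 .$$
Consequently, whenever $\sum_i\nu_i\le t$,
$$\sum_i\bigl(M_{w,i}(\nu_i)-1\bigr)^2\le\kappa^2:=C\,\frac{Ak}{m}\log(2m).\tag{10}$$

*Factorization.* Condition on $\mathcal H$. For a possible transcript $\pi$, feed worker $w$ the master's messages implied by $\pi$. Let $E_w(\pi)$ be the event that it then sends exactly the messages attributed to it in $\pi$. This event depends only on the Brownian motions of worker $w$, and
$$\{\Pi=\pi\}=\bigcap_wE_w(\pi).$$

Let $M_w^\pi$ be the vector of the $M_{w,i}$ at the sample sizes reached by time $t$ in this run. By optional stopping, each coordinate has mean one under $\mathbb P_0$, and
$$Z_{w,i}(\pi):=\frac{\mathbb Q_i(E_w(\pi))}{\mathbb P_0(E_w(\pi))}=\mathbb E_0[M^\pi_{w,i}\mid E_w(\pi)]\in[e^{-1},e].$$
Also $\mathbb E_0[Z_{w,i}(\Pi)]=1$, since $Z_{w,i}$ is the likelihood ratio of $\Pi$ when only the law of worker $w$ is changed. On $[e^{-1},e]$ we have $-\log z\le1-z+C(z-1)^2$. Therefore
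$$\sum_i\mathrm{KL}\bigl(\mathbb P_0^\Pi\,\|\,\mathbb Q_i^\Pi\bigr)\le C\sum_w\mathbb E_0\|Z_w(\Pi)-\mathbf 1\|^2 .\tag{11}$$

*Silent workers.* By (10), $\|Z_w(\pi)-\mathbf 1\|\le\kappa$ always. Suppose $w$ is silent in $\pi$, and put $p(\pi)=1-\mathbb P_0(E_w(\pi))$. Since $M_w^\pi-\mathbf 1$ has mean zero, its integrals over $E_w(\pi)$ and over the complement have the same norm. Thus $\|Z_w(\pi)-\mathbf 1\|\le\kappa\,p(\pi)/(1-p(\pi))$.

Multiplying the two bounds shows that the transcripts in which $w$ is silent contribute at most
$$\kappa^2\sum_{\pi:\,w\text{ silent}}\mathbb P_0\Bigl(E_w(\pi)^c\cap\bigcap_{v\ne w}E_v(\pi)\Bigr)$$
to $\mathbb E_0\|Z_w(\Pi)-\mathbf 1\|^2$.

The events in this sum are disjoint, because $\bigcap_{v\ne w}E_v(\pi)$ says that $\pi$ is the transcript of the run with the messages of $w$ suppressed. On each event, $w$ speaks in the actual run, since the two runs agree until its first message. Adding the transcripts in which $w$ speaks gives
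$$\mathbb E_0\|Z_w(\Pi)-\mathbf 1\|^2\le2\kappa^2\,\mathbb P_0(w\text{ speaks in }(s,t]).\tag{12}$$

*Counting.* Remove the conditioning, and let $S$ be the number of workers that speak in $(s,t]$. The history $\mathcal H$ contributes at most $\Delta^2ms/2=0.1k$ to the sum of the divergences. By (11), (12), and the chain rule,
$$\sum_i\mathrm{KL}\bigl(\mathbb P_0^{\mathcal H,\Pi}\,\|\,\mathbb Q_i^{\mathcal H,\Pi}\bigr)\le0.1k+C\kappa^2\,\mathbb E_0[S].$$

The events $\{I=i,T\le t\}$ are disjoint, and the $i$th has $\mathbb Q_i$-probability at least $0.89$. Since $k\ge2$, the corresponding total variation distances average at least $0.39$. By Pinsker's inequality, the left side is at least $2(0.39)^2k>0.3k$. It follows that
$$\mathbb E_0[S]\ge\frac{ck}{\kappa^2}\ge\frac{cm}{A\log(2m)} .$$
Summing over the disjoint windows $(s_j,t_j]$ for $\Delta_j=\Delta_+(\gamma/(2A))^{j/2}$, $0\le j\le J$, proves the theorem. □

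Theorems 2 and 4 locate a transition at $k\approx m$, up to logarithmic factors. For example, take $m$ large, the range $[2^{-m},1]$, and $A=C\log m$ as in (8). If $k\ge m\log^3(2m)$, then $7m$ messages suffice. If $k\le cm/\log^2m$, then every $A$-efficient procedure needs $\Omega\bigl(m^2/(\log^2m\,\log\log m)\bigr)$ messages in expectation in some configuration. The point $k=m$ is also where Zhong et al. (2022) end sequential screening and begin their final stage.

## 7. Conclusions

For independent normal alternatives, one broadcast gives asymptotically the same wall-clock time as unlimited communication, within a factor $1+C\varepsilon$ and under the conditions of Corollary 1. A relay with $7m$ messages extends the bound to exact selection, on an event of probability at least $1-\alpha$. Theorems 3 and 4 show that these savings depend on interruptible workers and on having enough alternatives to distribute.

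The results are theoretical. We have not optimized $C_\varepsilon$ or run numerical experiments. At fixed $\alpha$, the term $\Psi$ leaves an iterated-logarithmic gap to Proposition 1; see Yao et al. (2026) for the finer picture on one processor. Time bounds with random simulation times, and the use of common random numbers, are not covered here.
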